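# COPOSITIVE-PLUS JACOBIANS AND NONLINEAR EQUILIBRIUM POINTS

Claude

*Autonomous unpublished manuscript*

Let $F$ be a polynomial map of $R^n$, or a rational map without real poles, whose Jacobian is copositive-plus at every point of $R^n$. It is proved that the system $F(z)-w=q$; $z\ge 0$; $w\ge 0$ has a solution with $z^Tw=0$ whenever it has a solution at all. The linear case is Lemke's theorem. One linear program decides solvability, and a path issuing from Lemke's initial ray reaches a solution.

Among such maps with everywhere copositive Jacobians, we also determine exactly those for which feasibility implies solvability on all polyhedra bounded below and under all skew-symmetric affine perturbations.

## A. Introduction

This paper concerns the complementarity problem

$$F(z)-w=q;\qquad z\ge 0;\qquad w\ge 0;\qquad z^Tw=0. \tag{1}$$

Lemke [17, Theorem 4] proved, under a removable non-degeneracy assumption, that if $F(z)=Mz$ with $M$ copositive-plus, then (1) is solvable as soon as its first three conditions can be met. We prove the same for every polynomial map, and every rational map without real poles, whose Jacobian is copositive-plus throughout $R^n$ (Theorem 4). No monotonicity, coercivity, strict feasibility or non-degeneracy is assumed. Given copositivity, the "plus" condition is needed only along certain lines, and in that form it has a converse (Theorem 5).

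The difficulty is that the path defined by Lemke's auxiliary variable is now curved, so that it need not contain a ray when it goes to infinity. We show first that a non-negative direction which is degenerate along one line enters the whole map linearly. We then show that an escaping path stays within bounded distance of the subspace of linear directions. Its limiting direction is then a certificate of infeasibility.

For linear $F$, Lemke's theorem has been extended to the classes of Eaves [8] and Garcia [11], to copositive-star matrices [12], and to $P_0\cap Q_0$ [1]. For a general copositive matrix there is a sufficient condition on $q$ [7, Theorem 3.8.6].

For nonlinear $F$, Moré [20] deduced solvability from feasibility for several classes, including strictly monotone maps. Megiddo [19] then gave a feasible but unsolvable problem whose map is polynomial and monotone on the orthant. The closest copositive results are those of Gowda and Pang [14] and Gowda [13, Theorem 7.1], developed further in [15], [16], [18]. In [13] the constant term must lie in the interior of a dual cone determined by the leading homogeneous part of $F$. Boundary points are admitted if one assumes that the set of solvable right-hand sides is closed. For the maps of Theorem 4 we find that set exactly, and it is a polyhedron.

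Our existence results are new only for nonlinear maps, and they do not contain the non-copositive matrix classes just mentioned. In fact, Section C shows that Theorem 4 becomes false, already for cubic maps of the plane, if the Jacobians are only required to be copositive-star, to lie in Eaves's class $L$, or to lie in $P_0\cap Q_0$. We give no bound on the cost of following the path.

## B. Existence Proofs

Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, $e$ is the vector of ones, and $e_j$ is the $j$th unit vector. A matrix $M$ is *copositive* if $u^TMu\ge0$ for all $u\ge0$. For such a matrix,

$$u\ge0,\quad u^TMu=0\quad\Longrightarrow\quad (M+M^T)u\ge0, \tag{2}$$

since $u$ minimizes the quadratic form on the orthant. The matrix is *copositive-plus* if the conclusion of (2) always holds with equality.

*Def. 1.* The vector $q$ is *feasible* if $F(z)\ge q$ for some $z\ge0$. A point $z$ which satisfies (1) with $w=F(z)-q$ is an *equilibrium point* for $q$.

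Throughout, a *rational* function is a quotient of real polynomials whose denominator has no real zero. We write $J(x)$ for the Jacobian of $F$, and put

$$S(x)=J(x)+J(x)^T,\qquad M=J(0).$$

*Def. 2.* A map $F:R^n\to R^n$ is *admissible* if its components are rational and $J(x)$ is copositive for every $x\in R^n$.

If $F$ is admissible and $u\ge0$, the function $t\mapsto u^TF(a+tu)$ is non-decreasing for every $a$. In particular,

$$(x-y)^T(F(x)-F(y))\ge0\qquad\text{whenever }x\ge y. \tag{3}$$

*Def. 3.* A line $a+Ru$, with $u\ge0$ and $u\neq0$, is *flat* if $u^TF$ is constant on it, that is, if $u^TJ(x)u=0$ at all of its points. An admissible map has *property* (P) if $S(x)u=0$ at every point $x$ of every flat line $a+Ru$.

A rational map whose Jacobian is everywhere copositive-plus has property (P). For an affine map the two conditions coincide.

*Def. 4.* The subspace of *linear directions* of $F$ is

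$$V=\{\ell:\ J(x)\ell=M\ell\ \text{ and }\ J(x)^T\ell=M^T\ell\ \text{ for all }x\in R^n\}.$$

An admissible map is *rigid* if the direction of each flat line belongs to $V$.

For $\ell\in V$ and all $x$, integration gives

$$F(x+\ell)=F(x)+M\ell,\qquad \ell^TF(x)=\ell^TF(0)+\ell^TMx. \tag{4}$$

### Flat Lines

**Lemma 1.** A non-decreasing rational function $\varphi$ on $R$ which is bounded above or bounded below is constant. If $\varphi$ is non-decreasing, rational and not constant, then $\varphi(t)-\delta t$ is bounded below on $t\ge0$ for some $\delta>0$.

*Proof.* A one-sided bound gives a finite limit at one end of $R$. The degree of the numerator is then at most that of the denominator. So $\varphi$ has the same limit at the other end, and is constant. If $\varphi$ is not constant, it therefore tends to $+\infty$ as $t\to+\infty$. The numerator has the larger degree, and $\varphi(t)/t$ has a limit in $(0,+\infty]$. ∎

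**Lemma 2.** If $F$ is admissible, then $J(x)^Tu$ is constant on any flat line $a+Ru$.

*Proof.* Put $g=u^TF$, so that $\nabla g=J^Tu$. The function $u^TJu=u^T\nabla g$ is non-negative on $R^n$ and vanishes on the line. Its gradient $(\nabla^2g)u$ therefore vanishes on the line. But this gradient is the derivative of $\nabla g$ in the direction $u$. ∎

The next theorem is an analogue of the fact that a convex polynomial which is affine on one line is affine, with the same slope, on all parallel lines. See [4], [21] for the structure of convex polynomials.

**Theorem 1.** An admissible map is rigid if either

(a) it has property (P), or

(b) $J(x)-J(x)^T$ is independent of $x$.

A sum of rigid maps is rigid.

*Proof.* Let $a+Ru$ be flat, and put $g=u^TF$. In both cases there are a sign $\varepsilon$ and a vector $c$ such that

$$J(x)u=\varepsilon\nabla g(x)+c \tag{5}$$

on every flat line with direction $u$. In case (a) take $\varepsilon=-1$ and $c=0$. In case (b) take $\varepsilon=1$ and $c=(M-M^T)u$. By Lemma 2, $Ju$ is constant on each such line. In particular,

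$$F(a+tu)=F(a)+tv,\qquad\text{where } v=J(a)u,\quad u^Tv=0.$$

Fix $y\ge0$ and $r\in R$, and let $x=a+y+ru$. For large $t$ we have $x\ge a-tu$, so (3) gives

$$\big(y+(r+t)u\big)^T\big(F(x)-F(a)+tv\big)\ge0.$$

The coefficient of $t^2$ is zero, so that of $t$ is non-negative:

$$g(a+y+ru)\ge g(a)-y^Tv.$$

The left side is a non-decreasing rational function of $r$, and the right side does not involve $r$. By Lemma 1 the left side is constant in $r$. Thus the rational function $u^TJu$ vanishes on $\{x:x\ge a\}$, and hence on $R^n$.

Every line with direction $u$ is therefore flat. By (5) and Lemma 2,

$$F(x+tu)=F(x)+t\big(\varepsilon\nabla g(x)+c\big)$$

for all $x$ and $t$. Differentiation in $x$ yields

$$J(x+tu)=J(x)+t\varepsilon\nabla^2g(x).$$

This matrix is copositive for every real $t$, so $y^T\nabla^2g(x)y=0$ for all $y\ge0$. Being symmetric, $\nabla^2g(x)$ is zero. Hence $J^Tu=\nabla g$ is constant on $R^n$, and by (5) so is $Ju$. Thus $u\in V$.

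Finally, a line which is flat for a sum of admissible maps is flat for each summand. A direction which is linear for each summand is linear for the sum. ∎

### Unbounded Sequences

For $\sigma\subset\{1,\dots,n\}$, let $R^\sigma$ be the space of vectors vanishing outside $\sigma$. The next proof ends by subtracting a limiting direction, a device familiar from attainment theorems in optimization (see [3]).

**Lemma 3.** Let $F$ be rigid. Let $z^k\ge0$ be a sequence in $R^\sigma$ such that $F_i(z^k)$ is bounded for each $i\in\sigma$. Then the distance from $z^k$ to $V$ is bounded.

*Proof.* Put $V_\sigma=V\cap R^\sigma$. By (4), $\ell^TMz^k$ is bounded for each $\ell\in V_\sigma$. Imposing such bounds for a basis of $V_\sigma$, we find that the $z^k$ lie in a polyhedron with recession cone

$$C=\{v\in R^\sigma:\ v\ge0,\ \ \ell^TMv=0\text{ for all }\ell\in V_\sigma\}.$$

Hence $z^k=b^k+c^k$, with $b^k$ bounded and $c^k\in C$. Among the decompositions

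$$c^k=v^k+\ell^k,\qquad v^k\in C,\quad \ell^k\in C\cap V,$$

choose one with $e^Tv^k$ least. This is possible because the candidates for $v^k$ form a non-empty closed subset of the orthant. It suffices to prove that $v^k$ is bounded.

Since $\ell^k\in V_\sigma$ and $\ell^k,v^k\in C$, we have

$$(\ell^k)^TM\ell^k=0,\qquad (\ell^k)^TMv^k=0.$$

By (2), $(v^k)^TM\ell^k=(v^k)^T(M+M^T)\ell^k\ge0$. Using (4) and $v^k\in R^\sigma$, we obtain a constant $\gamma$ such that

$$(v^k)^TF(b^k+v^k)=(v^k)^TF(z^k)-(v^k)^TM\ell^k\le\gamma|v^k|. \tag{6}$$

Suppose that $v^k$ is unbounded. Pass to a subsequence with $|v^k|\to\infty$, $b^k\to b$, and $u^k=v^k/|v^k|\to u\in C$. For fixed real $t$ and large $k$ we have $t\le|v^k|$. Monotonicity along $u^k$ and (6) then give

$$(u^k)^TF(b^k+tu^k)\le\gamma.$$

In the limit, $u^TF(b+tu)\le\gamma$ for all $t$. By Lemma 1 the line $b+Ru$ is flat, so $u\in C\cap V$.

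For large $k$ we have $v^k-u\ge0$, because $v_i^k\to\infty$ wherever $u_i>0$. Since $C$ is the intersection of the orthant with a subspace, $v^k-u\in C$. The decomposition $c^k=(v^k-u)+(\ell^k+u)$ now contradicts the choice of $v^k$. ∎

Define the closed cone

$$U=\{u\in V:\ u\ge0,\ Mu\ge0,\ u^TMu=0\}.$$

**Lemma 4.** Let $F$ be rigid, let $q^k$ be a bounded sequence, and let $z^k$ be an equilibrium point for $q^k$, with $|z^k|\to\infty$. Then some non-zero $u\in U$ satisfies $u^T(q^k-F(0))\ge0$ for infinitely many $k$.

*Proof.* Pass to a subsequence on which the $z^k$ have a common support $\sigma$ and $z^k/|z^k|\to u$. The vectors $w^k=F(z^k)-q^k$ vanish on $\sigma$. By Lemma 3, $z^k=y^k+\ell^k$ with $y^k$ bounded and $\ell^k\in V$. Hence $u\in V$, and by (4),

$$\frac{w^k}{|z^k|}=\frac{F(y^k)+M\ell^k-q^k}{|z^k|}\longrightarrow Mu.$$

So $Mu$ is non-negative and vanishes on $\sigma$. Since $u\ge0$ and $u\in R^\sigma$, it follows that $u\in U$, that $(z^k)^TMu=0$, and that $u^Tw^k=0$. By (4) and (2),

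$$u^T(q^k-F(0))=u^TMz^k=(z^k)^T(M+M^T)u\ge0.\qquad ∎$$

### The Path to an Equilibrium Point

Following Lemke, introduce a scalar $z_0$ and the set

$$W=\{(z,z_0):\ z_0\ge0,\ z\text{ is an equilibrium point for }q-z_0e\}.$$

Put $s(z)=\max\{0,\max_i(q_i-F_i(z))\}$. Then $W$ contains the initial ray

$$E_0=\{(0,z_0):z_0\ge s(0)\}.$$

As in Eaves [9], pivoting will be replaced by Browder's theorem [6]: if $X\subset R^n$ is non-empty, compact and convex, and $h:[0,\rho]\times X\to X$ is continuous, then the set $\{(r,x):h(r,x)=x\}$ has a connected subset meeting both $r=0$ and $r=\rho$. We also use the fact that two points in one connected component of a semialgebraic set are joined in that set by a semialgebraic path [5, Chapter 2].

**Theorem 2.** Let $F$ be rigid, and suppose that

$$u^T(q-F(0))\le0\qquad\text{for all }u\in U. \tag{7}$$

Then $z$ is bounded on the part of $W$ where $z_0>0$. Moreover, $W$ contains a semialgebraic path from the end-point of $E_0$ to a point with $z_0=0$. In particular, there is an equilibrium point for $q$.

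*Proof.* For $(z,z_0)\in W$, (3) gives

$$0=z^T(F(z)+z_0e-q)\ge z^T(F(0)+z_0e-q)\ge(z_0-s(0))\,e^Tz.$$

Thus $z_0\le s(0)$ whenever $z\ne0$. Suppose that $(z^k,z_0^k)\in W$, with $z_0^k>0$ and $|z^k|\to\infty$. Lemma 4 applies to $q^k=q-z_0^ke$. It gives a non-zero $u\in U$ and an index $k$ with

$$u^T(q-F(0))\ge z_0^k\,e^Tu>0,$$

contrary to (7). We may therefore choose $\rho>0$ such that $e^Tz<\rho$ at all points of $W$ with $z_0>0$.

Let $\Delta_r=\{z\ge0:e^Tz\le r\}$, and let $h(r,z)$ be the point of $\Delta_r$ nearest to $z-F(z)+q$. Apply Browder's theorem on $[0,\rho]\times\Delta_\rho$, and call the resulting connected set $\Gamma$. If $(r,z)\in\Gamma$, then $z$ minimizes the linear function $y\mapsto(F(z)-q)^Ty$ on $\Delta_r$. Linear programming duality supplies $\mu\ge0$ with

$$(z,\mu)\in W,\qquad \mu(r-e^Tz)=0.$$

If $z\neq0$, complementarity forces $\mu=s(z)$. Also $(0,s(0))\in W$. So the continuous map $(r,z)\mapsto(z,s(z))$ carries $\Gamma$ into $W$.

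At $r=0$ the image is the end-point of $E_0$. At $r=\rho$, the choice of $\rho$ excludes $\mu>0$, so $F(z)\ge q$ and $s(z)=0$. These two image points lie in one component of the semialgebraic set $W$, and the path exists. ∎

Lemke's parity conclusion also has a counterpart. Let $\Omega$ be the open convex set of those $q$ for which (7) is strict for every non-zero $u\in U$.

**Theorem 3.** Let $F$ be rigid. For every $q\in\Omega$ the equilibrium points form a non-empty compact set. For almost every $q\in\Omega$ their number is finite and odd.

*Proof.* Write $x=x^+-x^-$ for the decomposition into positive and negative parts, and put $N(x)=F(x^+)-x^-$. The substitution $z=x^+$, $w=x^-$ matches the solutions of $N(x)=q$ with the equilibrium points.

By Lemma 4, $z$ is bounded as $q$ ranges over a compact subset of $\Omega$, and hence so is $w$. Thus $N:N^{-1}(\Omega)\to\Omega$ is proper, and its Brouwer degree is the same at all points of $\Omega$.

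Take $q=F(0)-e\in\Omega$. By (3), its only equilibrium point is $z=0$, corresponding to $x=-e$. Near that point $N(x)=F(0)+x$, so the degree is $1$.

Since $N$ is locally Lipschitz, it maps the coordinate hyperplanes to a null set. Off those hyperplanes it is smooth, and Sard's theorem applies. For almost every $q\in\Omega$ the preimages are therefore regular points, finite in number, and each contributes $\pm1$ to the degree. ∎

We come to the main result.

**Theorem 4.** Let $F$ be a rational map whose Jacobian is copositive-plus at every point of $R^n$, or more generally an admissible map with property (P). For every $q$, the following are equivalent:

(a) $q$ is feasible.

(b) There is a solution of the linear system

$$z\ge0;\qquad w\ge0;\qquad F(0)+Mz-w-q\in V^\perp. \tag{8}$$

(c) There is an equilibrium point for $q$.

When they hold, a semialgebraic path in $W$ leads from $E_0$ to an equilibrium point.

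*Proof.* Plainly (c) implies (a). By (4), $F(z)-F(0)-Mz\in V^\perp$ for all $z$, so (a) implies (b).

Let $z,w$ satisfy (8), and let $u\in U$ be non-zero. Then $u^TJ(x)u=u^TMu=0$ for all $x$, so the line $Ru$ is flat. Property (P) gives $M^Tu=-Mu\le0$. Multiplying (8) by $u\in V$, we obtain

$$u^T(q-F(0))=z^TM^Tu-u^Tw\le0.$$

Thus (7) holds. By Theorem 1, $F$ is rigid, and Theorem 2 gives (c) and the path. ∎

The right-hand sides for which (1) is solvable therefore form the polyhedron

$$F(0)+MR^n_+-R^n_++V^\perp .$$

The proof shows that this set is also described by (7). Its interior is thus the set $\Omega$ of Theorem 3. A basis of $V$ is found by clearing denominators in Def. 4 and comparing coefficients. After this linear algebra, the single linear program (8) decides whether (1) has a solution.

### Necessity of Property (P)

Like Lemke's hypothesis, property (P) involves only the symmetric part of the Jacobian. It survives translation of the variable and the adjoining of multipliers for linear constraints. We show that, for admissible maps, it is exactly the condition for a conclusion with these invariances.

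*Def. 5.* A polyhedron $K$ is *bounded below* if it lies in a translate of the orthant. For a map $H$, the pair $(K,H)$ is *feasible* if some $x\in K$ satisfies $v^TH(x)\ge0$ for all recession directions $v$ of $K$. It is *solvable* if some $x\in K$ satisfies $(y-x)^TH(x)\ge0$ for all $y\in K$.

For $K=R^n_+$ and $H=F-q$ these notions agree with Def. 1.

**Theorem 5.** For an admissible map $F$, the following are equivalent:

(a) $F$ has property (P).

(b) For every polyhedron $K$ bounded below and every map $H(x)=F(x)+Ax-q$ with $A^T=-A$, the pair $(K,H)$ is solvable whenever it is feasible.

*Proof.* Assume (a). Write $K=\{a+z:z\ge0,\ Bz\ge c\}$, and put

$$\tilde F(z,y)=\big(H(a+z)-B^Ty,\ \ Bz-c\big).$$

The Jacobian of $\tilde F$ plus its transpose is block diagonal, with blocks $S(a+z)$ and $0$. So $\tilde F$ is admissible and has property (P).

The recession cone of $K$ is $\{v\ge0:Bv\ge0\}$. If $(K,H)$ is feasible, Farkas's lemma gives $(z,y)\ge0$ with $\tilde F(z,y)\ge0$. By Theorem 4, $\tilde F$ has an equilibrium point $(\bar z,\bar y)$ for the right-hand side $0$. Its defining conditions are the optimality conditions for $x=a+\bar z$ to minimize the linear function $\xi\mapsto H(x)^T\xi$ on $K$. This proves (b).

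Now suppose that (a) fails. There is a flat line $a+Ru$ with $|u|=1$ and $S(a)u\ne0$. By (2), $S(a+tu)u\ge0$ for all $t$. Choose $j$ with $(S(a)u)_j>0$. Since $u^TS(a)u=0$, we have $u_j=0$. Take

$$K=\{a+tu+ye_j:\ t,y\ge0\},\qquad A=\alpha(ue_j^T-e_ju^T).$$

Let $f_1(t,y)$ and $f_2(t,y)$ be the values of $u^TF$ and $F_j$ at $a+tu+ye_j$. The corresponding components of $H$ are

$$h_1=f_1+\alpha y+\beta_1,\qquad h_2=f_2-\alpha t+\beta_2,$$

where $\beta_1,\beta_2$ can be given any values by the choice of $q$.

By flatness, $f_1(t,0)$ is constant. By Lemma 2, $\partial_yf_1(t,0)$ is a constant $m$. The function $\varphi(t)=f_2(t,0)+mt$ has derivative $(S(a+tu)u)_j$, so it is non-decreasing and not constant. Take $\delta$ from Lemma 1, and put $\alpha=\delta-m$.

Then $h_2(t,0)=\varphi(t)-\delta t+\beta_2$ is positive for all $t\ge0$ if $\beta_2$ is large. Since $\partial_yh_2=J_{jj}\ge0$, we have $h_2>0$ on $K$.

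Also $\partial_yh_1(0,0)=\delta>0$, so $h_1(0,y_1)>h_1(0,0)$ for some $y_1>0$. Choose $\beta_1$ so that $h_1(0,y_1)=0$. Then $h_1(t,0)<0$ for all $t$.

The point $(t,y)=(0,y_1)$ shows that $(K,H)$ is feasible. A solution would require $h_1\ge0$ and $yh_2=0$. The second condition forces $y=0$, where the first fails. Thus (b) is false. ∎

## C. Discussion

An affine map with copositive matrix is rigid, with $V=R^n$. In that case the existence statement of Theorem 2 is [7, Theorem 3.8.6], and Theorem 4 is Lemke's theorem.

A copositive matrix is *copositive-star* [12] if $u\ge0$, $Mu\ge0$ and $u^TMu=0$ imply $M^Tu\le0$. The proof of Theorem 4 uses (P) only to obtain rigidity and this last inequality on $U$. Its conclusions therefore hold for every rigid map with $J(0)$ copositive-star, which includes the linear result for that class.

For a rigid polynomial map, every element of $U$ solves the homogeneous problem for the leading part of $F$. Indeed, when the degree exceeds one, that part vanishes on $V$ by (4). For such maps, Theorem 2 thus gives the existence statement of [13, Theorem 7.1] without its interiority or closedness assumption. That theorem, on the other hand, uses a weaker notion of copositivity than ours.

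To see the difference, consider, for any $q_1,q_2$, the problem

$$\begin{aligned}
w_1&=z_1+z_2^3-z_3+z_4-q_1, & w_3&=z_1-z_2-1,\\
w_2&=z_2+z_1^3+z_3-z_4-q_2, & w_4&=z_2-z_1+1.
\end{aligned}$$

Its Jacobian is everywhere copositive-plus. It is feasible, as one sees by taking $z_1=z_2+1$ large and $z_3=z_4=0$. So Theorem 4 applies. The map is not monotone on the orthant, and no point is strictly feasible. The vector $e_3$ solves the leading homogeneous problem and has negative inner product with the constant term, so the dual cone condition of [13] fails.

The following examples mark the limits of Theorem 4.

*The hypothesis cannot be confined to the orthant.* Megiddo's example [19] is

$$w_1=2z_2(z_1-1)+1,\qquad w_2=-(z_1-1)^2 .$$

Here $S(z)=\operatorname{diag}(4z_2,0)$, so the Jacobian is copositive-plus for $z\ge0$. The feasible points are those with $z_1=1$ and $z_2\ge0$, and all have $z_1w_1=1$.

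*"Rational" cannot be replaced by "analytic".* Take

$$w_1=z_1-1,\qquad w_2=z_1-2-\exp(-z_2).$$

The Jacobian is everywhere non-negative with positive diagonal, hence copositive-plus. The point $(3,0)$ is feasible. But $w_2\ge0$ forces $z_1>2$, and then $z_1w_1>0$.

*"Plus" cannot be replaced by "star".* Take

$$w_1=z_1z_2^2-1,\qquad w_2=z_1^3+z_2^3+z_2+1 .$$

Since $3z_1^2+2z_1z_2\ge-z_2^2/3$, for all $z\in R^2$ and $u\ge0$ we have

$$u^TJ(z)u\ge z_2^2\left(u_1^2-\tfrac13u_1u_2+3u_2^2\right)+u_2^2 .$$

For $u\ne0$ the form is positive unless $u_2=z_2=0$, in which case $J(z)^Tu=0$. Every Jacobian is therefore copositive-star, and hence lies in Eaves's class $L$ (see [2]). The point $(1,1)$ is feasible. But $w_2>0$ on the orthant, so an equilibrium point would have $z_2=0$ and $w_1=-1$. Here $V=\{0\}$, so the example also shows that "rigid" cannot be weakened to "admissible" in Theorem 2.

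*The class $P_0\cap Q_0$ does not suffice either.* Take $w_1=1$ and $w_2=z_1^2z_2-1$. For all real $z$ and $u$, the inequality $u_2(J(z)^Tu)_2\le0$ implies $J(z)^Tu=0$. Every Jacobian is thus row sufficient, and so belongs to $P_0\cap Q_0$ [7]. Again $(1,1)$ is feasible, while complementarity forces $z_1=0$ and $w_2=-1$.

We end with a consequence for mathematical programming. It contains the orthant cases of the attainment theorems for quadratic functions (Frank and Wolfe [10]) and for convex polynomials (see [4]). For the first, note that a quadratic function bounded below on the orthant has a copositive Hessian.

**Theorem 6.** Let $f$ be a rational function whose Hessian is copositive at every point of $R^n$. If $f$ is bounded below on the orthant, it attains its minimum there.

*Proof.* By Theorem 1(b), $F=\nabla f$ is rigid. The function $f(z)+e^Tz/k$ is coercive on the orthant, so it has a minimizer $z^k$ there. This is an equilibrium point for $q^k=-e/k$.

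If the $z^k$ were unbounded, Lemma 4 would give a non-zero $u\in U$ with $u^TF(0)\le-e^Tu/k<0$ for some $k$. By (4), $u^TF(tu)=u^TF(0)$ for all $t$. Then $f(tu)\to-\infty$ as $t\to+\infty$, which is impossible.

So the $z^k$ have a cluster point. Since $f(z^k)\le f(z)+e^Tz/k$ for all $z\ge0$, that point minimizes $f$ on the orthant. ∎
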